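# Phaseless inverse scattering at fixed energy with adaptively chosen background scatterers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of a real potential $v$, supported in a ball and bounded in $H^m(\mathbb R^3)$ with an integer $m\ge2$, from the differential cross sections of $v+w_1,\dots,v+w_n$ at one fixed energy. The backgrounds $w_j$ are real, exactly known and of unrestricted strength. They lie in an arbitrary prescribed ball at positive distance from the first one. The square root of each normalized cross section is measured with $L^2$ error at most $\delta\le10^{-4}$. For large $n$ and backgrounds fixed in advance, the optimal worst-case $L^2$ error has exact order $(\ln(n/\delta))^{-m}$. If each background may depend on the earlier measurements, this error lies between constant multiples of $(n\ln(n/\delta))^{-m}$ and $(n\ln(1/\delta))^{-m}$. Thus adaptive backgrounds give algebraic convergence although both the energy and the noise level stay fixed. The lower bounds hold even for data with phase and for backgrounds placed anywhere outside the first ball.

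**Keywords:** Schrödinger equation, monochromatic scattering, phaseless inverse scattering, background scatterers, adaptive measurements, exponential instability

**AMS subject classification:** 35J10, 35P25, 35R30, 81U40

## 1 Introduction

In phaseless inverse scattering, known background scatterers are used to make up for the lost phase. We ask whether they can also improve the resolution.

Consider the equation

$$-\Delta\psi+V(x)\psi=E\psi,\qquad x\in\mathbb R^3,\quad E=\kappa^2,\quad \kappa>0,\tag{1.1}$$

where $E$ is fixed. All potentials are real, bounded and compactly supported. Let $A[V](k,l)$ be the scattering amplitude and $\sigma[V]=|A[V]|^2$ the differential cross section. We use the dimensionless normalization

$$F[V](\omega',\omega)=-\frac{\kappa}{4\pi}A[V](\kappa\omega,\kappa\omega'),\qquad |F[V]|=\frac{\kappa}{4\pi}\sqrt{\sigma[V]},\qquad \omega,\omega'\in\mathbb S^2 .\tag{1.2}$$

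Let $D$ be an open ball centred at the origin, and let $\Omega$ be any open ball with $\operatorname{dist}(D,\Omega)>0$. The unknown potential belongs to

$$\mathcal V=\{v\in H^m(\mathbb R^3;\mathbb R):\ \operatorname{supp}v\subset\overline D,\ \|v\|_{H^m}\le N\},\qquad m\in\mathbb N,\ m\ge2,\ N>0.\tag{1.3}$$

A *background* is a known potential $w$ supported in $\Omega$. A measurement with this background returns an arbitrary function $b$ such that

$$\big\|\,b-|F[v+w]|\,\big\|_{L^2(\mathbb S^2\times\mathbb S^2)}\le\delta .\tag{1.4}$$

This Hellinger distance between cross sections is the natural one for particle counts. To leading order, its square is proportional to the Poisson discrepancy used in [11, Section 4.4].

**Problem 1.** *(A) Find $v\in\mathcal V$ as accurately as possible from measurements (1.4) with $n$ backgrounds chosen in advance.*

*(B) Do the same when each background may depend on the results of the preceding measurements.*

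Backgrounds chosen in advance were used in [17, 1, 18] and by Hohage, Novikov and Sivkin [11]. The iterative method of [11] recovers the part of $v$ within the diffraction limit, and its error tends to zero as $E\to+\infty$. It updates the approximation to $v$ and keeps the background unchanged. Problem 1(B) asks what is gained if the background is updated too.

At fixed energy, the known stability estimates are logarithmic in the noise level even for data with phase; see [21, 10]. The logarithm is unavoidable, by the exponential instability found by Mandache [15]; see also [13, 14]. For the class (1.3), Wang and Liao [23] recently obtained the optimal error $(\ln(1/\delta))^{-m}$ for near-field data, with or without phase. In these results the medium surrounding $v$ is fixed. They do not cover Problem 1, because a resonant background can amplify an exponentially small difference.

Whether a probe can improve resolution by converting evanescent waves into propagating ones is asked in [3, Section 4]. Super-resolution by resonators is analysed in [4]. In [8] the surroundings of a target are optimized for estimating its position. Adaptive choice of the inputs, with the medium unchanged, goes back to [12]. We know of no earlier error estimates for Problem 1(B), nor of instability estimates uniform over all backgrounds.

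Our results are as follows, for $\delta\le10^{-4}$ and large $n$.

For Problem 1(A), the optimal worst-case error in $L^2$ satisfies

$$\mathfrak E^{(A)}_n(\delta)\asymp\big(\ln(n/\delta)\big)^{-m}.\tag{1.5}$$

For Problem 1(B), it satisfies

$$c\,\big(n\ln(n/\delta)\big)^{-m}\le\mathfrak E^{(B)}_n(\delta)\le C\,\big(n\ln(1/\delta)\big)^{-m}.\tag{1.6}$$

At a fixed noise level, accuracy $\varepsilon$ therefore requires exponentially many backgrounds in case (A), namely at least $\exp(c\varepsilon^{-1/m})$. In case (B), $O(\varepsilon^{-1/m})$ backgrounds suffice. For comparison, cutting off the Fourier transform of $v$ at the diffraction limit $2\kappa$ gives the error $O(\kappa^{-m})$. In this sense $n$ adaptive backgrounds replace a wave number of order $n$.

The ball $\Omega$ may be arbitrarily small, and arbitrarily near to or far from $D$. On the other hand, we count only measurements. We do not bound the strength of the backgrounds, the precision with which they must be made, or the computational cost.

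Section 2 collects the required known facts. Section 3 contains the theorems and the iteration, and Section 4 discusses open questions. The main proofs are in Appendices A–C.

## 2 Preliminaries

We identify integral operators with their kernels. The Hilbert–Schmidt norm is denoted by $\|\cdot\|_2$, and $|F|$ always means the pointwise modulus of a kernel. Constants $c,C>0$ depend only on $E,D,\Omega,m,N$ and on the chart in use, as defined in Section 2.2.

### 2.1 Direct scattering

Set

$$G^+(x)=-\frac{e^{i\kappa|x|}}{4\pi|x|},\qquad G=\operatorname{Re}G^+,\qquad Ha(x)=\frac{\sqrt\kappa}{4\pi}\int_{\mathbb S^2}e^{i\kappa\omega\cdot x}a(\omega)\,d\omega .$$

We regard $G^+$ and $G$ as convolution operators in $L^2$ of a ball containing all supports. Then $G^+=G-iHH^*$. For every potential $V$ the operator $1-G^+V$ is invertible; see, for example, [5]. We have

$$F[V]=H^*V\Psi_V,\qquad \Psi_V=(1-G^+V)^{-1}H.\tag{2.1}$$

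The resolvent identity and the symmetry of $G^+$ give

$$(F[V]-F[V'])(\omega',\omega)=\int (V-V')(x)\,\Psi_V(x,\omega)\,\Psi_{V'}(x,-\omega')\,dx.\tag{2.2}$$

We call $V$ *regular* if $1-GV$ is invertible, and then put $K_V=V(1-GV)^{-1}$. In this case $\Psi_V=(1-GV)^{-1}H(1-iF[V])$, so that

$$F[V]=\mathcal C(H^*K_VH),\qquad \mathcal C(K):=K(1+iK)^{-1}.\tag{2.3}$$

For self-adjoint $K,K'$, the bound $\|(1+iK)^{-1}\|\le1$ implies

$$\|\mathcal C(K)-\mathcal C(K')\|_2\le\|K-K'\|_2,\qquad \|\mathcal C(K)-K\|_2\le\|K\|_2^2.\tag{2.4}$$

Let $\mathcal L=\{a\in L^2(\mathbb S^2):a(-\omega)=\overline{a(\omega)}\}$. This is a real Hilbert space with complexification $L^2(\mathbb S^2)$, and $H$ maps it to real functions. Operators on real spaces are extended by complex linearity when needed.

### 2.2 Known results on stability with phase information

For a ball $U$, let $\mathcal H(U)$ be the space of real solutions $u\in L^2(U)$ of $(\Delta+E)u=0$. Fix a ball $B\supset\overline D$ centred at the origin with $\overline B\cap\overline\Omega=\varnothing$. Put $\mathcal H=\mathcal H(B)$, and let $\iota:\mathcal H\to L^2(D)$ be the restriction.

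Let $G_t=G+tHH^*$. Since $G_{-i}=G^+$, the analytic Fredholm theorem shows that, for each $v$, the operator $1-G_tv$ is invertible for $t$ outside a discrete set.

The set $\mathcal V$ is compact in $L^\infty$. A *chart* is a compact set $\mathcal U\subset\mathcal V$ together with a real $t$ such that $1-G_tv$ is invertible for all $v\in\mathcal U$. Any two potentials of $\mathcal V$ lie in a common chart. By compactness we can fix charts $\mathcal U_1,\dots,\mathcal U_I$ and $\varepsilon_0>0$ such that

$$\text{each subset of }\mathcal V\text{ of }L^\infty\text{-diameter at most }\varepsilon_0\text{ lies in some }\mathcal U_i.\tag{2.5}$$

On a chart we define the symmetric near-field operator

$$T(v)=\iota^*v(1-G_tv)^{-1}\iota:\ \mathcal H\to\mathcal H .$$

Let $Y_{l\mu}$ be real orthonormal spherical harmonics. Normalizing the functions $j_l(\kappa|x|)Y_{l\mu}(x/|x|)$ and ordering them by $l$, we obtain an orthonormal basis $e_1,e_2,\dots$ of $\mathcal H$. Its first $L^2$ elements are those with $l<L$. We have $j_l(z)=z^l(1+O(1/l))/(2l+1)!!$ on bounded sets. Hence the $L^2(D)$ norms of the basis functions decay exponentially in $l$.

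Fix nonnegative even functions $\chi_1,\chi_2,\dots$ on $\mathbb S^2$ with disjoint supports and unit $L^2$ norms. Put

$$P_La=\sum_{i\le L^2}\langle a,\chi_i\rangle e_i,\qquad T^L(v)=P_L^*T(v)P_L=\sum_{i,j\le L^2}\langle T(v)e_i,e_j\rangle\,\chi_i\otimes\chi_j .$$

By the decay just noted, there are $C_0,c_0>0$ such that, on the chart,

$$\|T(v)\|_2\le C_0,\qquad 0\le\|T(v)-T(v')\|_2-\|T^L(v)-T^L(v')\|_2\le C_0e^{-c_0L}.\tag{2.6}$$

The next lemma is [23, Lemma 3.4] written for $T$. We include the argument because our data are normalized differently.

**Lemma 2.1.** *The map $T$ is injective on each chart. If $\|T(v)-T(v')\|_2\le\eta$, then*

$$\|v-v'\|_{L^2}\le C\big(\ln(2+\eta^{-1})\big)^{-m}.$$

*Proof.* Let $q=v-v'$, and let $\psi,\psi'\in L^2(B)$ solve (1.1) in $B$ with potentials $v,v'$. Then $u=\psi-G_tv\psi$ and $u'=\psi'-G_tv'\psi'$ solve the free equation in $B$. By the symmetry of $G_t$,

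$$\Big|\int q\psi\psi'\Big|=\Big|\int_Bu'\,(T(v)-T(v'))u\Big|\le C\eta\|\psi\|_{L^2(B)}\|\psi'\|_{L^2(B)}.$$

For $|p|\le\lambda$, choose $\zeta,\zeta'\in\mathbb C^3$ with $\zeta\cdot\zeta=\zeta'\cdot\zeta'=0$, $\zeta+\zeta'=p$ and $|\operatorname{Im}\zeta|=\lambda$. Apply the construction of [22] to $v-E\in H^m(B)$. For $\lambda$ large, uniformly on $\mathcal V$, it gives a solution $\psi=e^{i\zeta\cdot x}(1+\varrho)$ with $\|\varrho\|_{H^m(B)}\le C/\lambda$. The same holds for $\psi'$. Put $\widehat q(p)=\int e^{ip\cdot x}q\,dx$. Since $H^m(B)$ is an algebra,

$$|\widehat q(p)|^2\le Ce^{C\lambda}\eta^2+C\lambda^{-2}\int(1+|\xi|^2)^{-m}|\widehat q(p+\xi)|^2d\xi .$$

Integrate over $|p|\le\lambda$, using $2m>3$, and apply (1.3) for $|p|>\lambda$. This gives

$$\|q\|_{L^2}\le Ce^{C\lambda}\eta+C\lambda^{-1}\|q\|_{L^2}+C\lambda^{-m}.$$

For large $\lambda$ the middle term is absorbed. For small $\eta$, take $\lambda$ to be a small multiple of $\ln(1/\eta)$. For the remaining $\eta$ the claim follows from (1.3). Letting $\eta\to0$ gives injectivity. □

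### 2.3 Spectral averaging

The following is a form of the spectral averaging inequality for random operators; see [20, 6]. Its constant does not depend on $V$.

**Lemma 2.2.** *For any potential $V$, any real bounded compactly supported $\phi$, and any $h\in L^2$,*

$$\int_{\mathbb R}\|\Psi_{V+s\phi^2}^*\,\phi h\|^2_{L^2(\mathbb S^2)}\,ds\le\pi\|h\|^2_{L^2}.$$

*Proof.* The outgoing resolvent $R_V=-(1-G^+V)^{-1}G^+$ satisfies $\operatorname{Im}R_V=\Psi_V\Psi_V^*$. Put $M_s=\phi R_{V+s\phi^2}\phi$. The resolvent identity gives $(1+sM_0)(1-sM_s)=1$. Thus $1+sM_0$ is invertible for real $s$, and $M_s=M_0(1+sM_0)^{-1}$.

If $\operatorname{Im}z<0$ and $h=(1+zM_0)g$, then $\operatorname{Im}\langle M_0g,h\rangle\ge|\operatorname{Im}z|\,\|M_0g\|^2$. Since $M_0$ is compact, $M_z$ extends holomorphically to the lower half-plane, with $\operatorname{Im}M_z\ge0$ and $\|M_z\|\le|\operatorname{Im}z|^{-1}$.

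The nonnegative harmonic function $\operatorname{Im}\langle M_zh,h\rangle$ dominates the Poisson integral of its boundary values. At $z=-iy$ this reads

$$\int\frac{y^2}{s^2+y^2}\operatorname{Im}\langle M_sh,h\rangle\,ds\le\pi\|h\|^2.$$

Let $y\to\infty$. □

## 3 Main results

### 3.1 Error estimates for Problem 1

We treat both parts of Problem 1 together. An *$(n,r)$-strategy*, $1\le r\le n$, proceeds in $r$ stages. At each stage it selects a finite, possibly empty, list of backgrounds as a function of all earlier data, and receives one measurement for each. It uses at most $n$ backgrounds in total. It then outputs a function $v^{\rm rec}\in L^2$ depending on all the data. No regularity of these dependences is required.

Define

$$\mathfrak E_{n,r}(\delta)=\inf\,\sup\|v-v^{\rm rec}\|_{L^2}.$$

The infimum is over $(n,r)$-strategies. The supremum is over $v\in\mathcal V$ and all data satisfying (1.4). Thus $\mathfrak E^{(A)}_n=\mathfrak E_{n,1}$ and $\mathfrak E^{(B)}_n=\mathfrak E_{n,n}$.

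**Theorem 3.1.** *There are $C$ and $n_1$, depending only on $E,D,\Omega,m,N$, such that for $n\ge n_1$ and $0<\delta\le10^{-4}$,*

$$\mathfrak E_{n,r}(\delta)\le C\big(r\ln(1/\delta)\big)^{-m},\qquad 1\le r\le n,\tag{3.1}$$

$$\mathfrak E_{n,r}(\delta)\le C\big(r\ln(n/\delta)\big)^{-m},\qquad 1\le r\le n^{1/10}.\tag{3.2}$$

**Theorem 3.2.** *There is $c>0$, depending only on $E,D,m,N$, such that for $1\le r\le n$ and $0<\delta\le1/2$,*

$$\mathfrak E_{n,r}(\delta)\ge c\big(r\ln(n/\delta)\big)^{-m}.\tag{3.3}$$

*This remains true if every real bounded compactly supported potential vanishing in $D$ is allowed as a background, and if $F[v+w]$ is measured in (1.4) in place of $|F[v+w]|$.*

These theorems are proved in Appendices B and C. They imply (1.5) and (1.6). They give the exact order of $\mathfrak E_{n,r}(\delta)$ whenever $r\le n^{1/10}$ or $\delta\le1/n$.

### 3.2 Backgrounds with prescribed response

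The upper bounds use backgrounds that subtract a known operator from $T(v)$ and amplify the remainder.

**Proposition 3.3.** *Let $\mathcal U$ be a chart and $\varepsilon>0$. Let $P:\mathcal L\to\mathcal H$ and $Z=Z^*:\mathcal L\to\mathcal L$ be bounded operators of finite rank. Then there is a background $w$ in $\Omega$ such that*

$$\|F[v+w]-\mathcal C(P^*T(v)P+Z)\|_2\le\varepsilon\qquad\text{for all }v\in\mathcal U.$$

We then say that $w$ *realizes* $P^*T(v)P+Z$ with accuracy $\varepsilon$.

The proof is in Appendix A. It starts from the classical approximation of a point interaction by resonant wells [2]. The use of multipoles to control a field independently in separate regions is familiar from exterior cloaking [9]. For earlier realizability results, see [19] for one incident direction and [16] for networks.

### 3.3 The iterative step

A potential in $\mathcal V$ is called *consistent* if it satisfies (1.4) for all measurements made so far. The consistent potentials form a compact set.

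**Algorithm 1** (two stages, with one background in each)

*Input:* a chart and the nonempty set $\mathcal U'$ of its consistent potentials.

1. Let $\Delta$ be the diameter of $T(\mathcal U')$ in the norm $\|\cdot\|_2$. If $\Delta=0$, stop.
2. Choose $v_0\in\mathcal U'$ and $L$ with $C_0e^{-c_0L}\le\sqrt\delta\,\Delta$. Put $X(v)=\sqrt\delta\,\Delta^{-1}(T^L(v)-T^L(v_0))$.
3. Measure with a background realizing $X(v)$ with accuracy $\delta$. Call the result $b'$.
4. Choose $v_1\in\mathcal U'$ that is still consistent, and stop if there is none. Put $\beta=|X(v_1)|$.
5. Measure with a background realizing $X(v)-\beta$ with accuracy $\delta$. Call the result $b''$.

*Output:* the set $\mathcal U''\subset\mathcal U'$ of potentials that remain consistent.

The functions $\chi_i$ are nonnegative and have disjoint supports. Hence $\beta$ is again a real symmetric combination of the $\chi_i\otimes\chi_j$, and Proposition 3.3 applies in line 5.

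**Lemma 3.4.** *If $\delta\le10^{-4}$, the diameter of $T(\mathcal U'')$ is at most $\delta^{1/10}\Delta$.*

*Proof.* Let $v\in\mathcal U''$. We have $\|X(v)\|_2\le\sqrt\delta$ and $\|X(v)-\beta\|_2\le2\sqrt\delta$. By (1.4) and (2.4),

$$\|b'-|X(v)|\|_2\le3\delta,\qquad \|b''-|X(v)-\beta|\|_2\le6\delta .$$

The first inequality also holds for $v_1$, so $\|\beta-|X(v)|\|_2\le6\delta$.

Every real $x$ satisfies $x=|x|-\big|x-|x|\big|$. Applying this pointwise to the real kernel $X(v)$, we get

$$\|X(v)-(\beta-b'')\|_2\le18\delta .$$

Thus $X(\mathcal U'')$ has diameter at most $36\delta$. By (2.6), the diameter of $T(\mathcal U'')$ is at most $37\sqrt\delta\,\Delta\le\delta^{1/10}\Delta$. □

**Remark 3.5.** The gain comes from multiple scattering between $v$ and $w$. In the Born approximation, $F[v+w]$ is the sum of a term depending only on $v$ and a known term. No background can then give more than the phase.

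**Remark 3.6.** Theorem 3.1 requires backgrounds of growing strength. If $\|w\|_{L^\infty}\le M$, a weak-$*$ compactness argument shows that $(1-G^+(v+w))^{-1}$ is uniformly bounded. Then (2.2) gives $\|F[v+w]-F[v'+w]\|_2\le C_M\|v-v'\|_{L^\infty}$. With such backgrounds and fixed $\delta$, the error cannot tend to zero.

## 4 Conclusions

In [1, 11, 17, 18] backgrounds restore the phase, and accuracy is gained by raising the energy. We have shown that, for the class (1.3), backgrounds of unrestricted strength also give arbitrary accuracy at a fixed energy and a fixed small noise level. The attainable resolution is essentially proportional to the number of stages at which the background is redesigned. The number of backgrounds within a stage and the noise level enter only logarithmically.

For fixed $\delta$, the two bounds in (1.6) differ by a factor of order $(\ln n)^m$, and we do not know the exact order. Other open questions concern complex potentials, the case of dimension two, and the best error under a given bound on $\|w_j\|_{L^\infty}$. A numerical implementation would need a quantitative form of Proposition 3.3.

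## Appendix A Proof of Proposition 3.3

Let $U$ be a ball. A regular potential $w$ with compact support in $U$ defines the symmetric form $\mathcal K_w(u,u')=\int u'K_wu$ on $\mathcal H(U)$. Let $\mathcal R(U)$ be the norm closure of the set of these forms.

For a real polynomial $p$ and $y\in U$, the *multipole* $g_{p,y}(u)=(p(\partial)u)(y)$ is a bounded functional on $\mathcal H(U)$. It depends smoothly on $y$ in norm. Its field is $(Gg_{p,y})(x)=(p(-\partial)G)(x-y)$.

If $|\xi|^2+E$ divides $p$, then $g_{p,y}=0$ and the field vanishes for $x\ne y$. Otherwise,

$$|(p(\partial)G)(\rho\theta)|\to\infty\quad\text{as }\rho\to0,\quad\text{for }\theta\text{ in a dense subset of }\mathbb S^2.\tag{A.1}$$

Indeed, modulo $|\xi|^2+E$, such a $p$ is a nonzero sum of homogeneous harmonic polynomials $h_l$ of degree $l$. At $x=\rho\theta$ we have

$$h_l(\partial)G=h_l(x)(\rho^{-1}\partial_\rho)^lG=(c_l+o(1))\,h_l(\theta)\rho^{-l-1},\qquad c_l\neq0 .$$

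The term of highest degree gives (A.1).

Call $p$ *admissible* if $\tau\,g_{p,y}\otimes g_{p,y}\in\mathcal R(U)$ for all $\tau\in\mathbb R$, all balls $U$ and all $y\in U$.

**Lemma A.1.** *Let $g_1,\dots,g_J$ be multipoles with admissible polynomials at distinct points of $U$. Put $\Gamma_{ij}=g_i(Gg_j)$ for $i\ne j$ and $\Gamma_{ii}=0$. Let $\Lambda=\operatorname{diag}(\tau_j)$ be real, and suppose that $1-\Gamma\Lambda$ is invertible. Then*

$$\sum_{i,j}[\Lambda(1-\Gamma\Lambda)^{-1}]_{ij}\,g_i\otimes g_j\in\mathcal R(U).$$

*Proof.* Surround the points by balls $U_j\subset U$ with disjoint closures. Take regular $w_j$ in $U_j$, and let $M_j$ be the operator of the form $\mathcal K_{w_j}$ on $\mathcal H(U_j)$. On $\bigoplus\mathcal H(U_j)$, put $M=\bigoplus M_j$. Let $G^\circ$ have zero diagonal blocks and off-diagonal blocks given by convolution with $G$.

Let $w=\sum w_j$, and suppose that $\psi=u+Gw\psi$ with $u\in\mathcal H(U)$. The functions $u_j=(\psi-Gw_j\psi)|_{U_j}$ lie in $\mathcal H(U_j)$, and $w_j\psi=K_{w_j}u_j$. Also $G(x-\cdot)\in\mathcal H(U_j)$ for $x\notin\overline{U_j}$. Therefore

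$$(1-G^\circ M)(u_j)_j=\mathbf u,\qquad \mathbf u:=(u|_{U_j})_j .$$

Suppose that $1-G^\circ M$ is invertible. Taking $u=0$ and using the Fredholm alternative, we see that $w$ is regular. Moreover,

$$\mathcal K_w(u,u')=\langle M(1-G^\circ M)^{-1}\mathbf u,\mathbf u'\rangle .$$

Now let $M_j\to\tau_jg_j\otimes g_j$. The limit of $1-G^\circ M$ is invertible because $1-\Gamma\Lambda$ is. Hence $\mathcal K_w$ is eventually defined and converges to the stated form. □

**Lemma A.2.** *Every real polynomial is admissible.*

*Proof.* We may assume $\tau\neq0$.

*Constants.* Let $N_\varepsilon$ be the operator in $L^2(\{|x|<1\})$ with kernel $\cos(\kappa\varepsilon|x-x'|)/(4\pi|x-x'|)$. The kernel of $N_0$ is positive, so its largest eigenvalue is simple and has a positive normalized eigenfunction $\varphi$. Since $N_\varepsilon\to N_0$ in norm, the largest eigenvalue $\lambda_\varepsilon$ of $N_\varepsilon$ is simple and uniformly isolated for small $\varepsilon$.

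Put $\lambda=\lambda_\varepsilon-\varepsilon(\int\varphi)^2/\tau$. Let $w=-\lambda^{-1}\varepsilon^{-2}$ for $|x-y|<\varepsilon$, and $w=0$ elsewhere. For small $\varepsilon$ this potential is regular. By scaling,

$$\mathcal K_w(u,u')=\varepsilon\big\langle(N_\varepsilon-\lambda)^{-1}u(y+\varepsilon\,\cdot),\,u'(y+\varepsilon\,\cdot)\big\rangle\to\tau u(y)u'(y)$$

as $\varepsilon\to0$, uniformly on the unit ball of $\mathcal H(U)$. Thus constants are admissible.

*Sums and derivatives.* Scalar multiples of admissible polynomials are admissible, and multiples of $|\xi|^2+E$ can be ignored. So let $p_1,p_2$ be admissible and not divisible by this irreducible polynomial. Put

$$g_1=g_{p_1,y+\varepsilon\theta},\qquad g_2=g_{p_2,y},\qquad \gamma=\Gamma_{12}=\Gamma_{21}=(p_1(\partial)p_2(-\partial)G)(\varepsilon\theta).$$

By (A.1), $|\gamma|\to\infty$ as $\varepsilon\to0$, for a dense set of $\theta$. Fix such a $\theta$.

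Let $q=(1,1)^\top$ or $q=(1/\varepsilon,-1/\varepsilon)^\top$, and put $\nu=q_1/(q_2\gamma)$. Then $\nu\to0$. The matrix $Q=\tau qq^\top+\operatorname{diag}(\nu,0)$ has inverse

$$Q^{-1}=\begin{pmatrix}1/\nu&-\gamma\\-\gamma&(\tau q_1^2+\nu)/(\tau\nu q_2^2)\end{pmatrix}.$$

For small $\varepsilon$ its diagonal entries are nonzero, so $Q=(\Lambda^{-1}-\Gamma)^{-1}$ with a real diagonal $\Lambda$. By Lemma A.1,

$$\tau(q_1g_1+q_2g_2)\otimes(q_1g_1+q_2g_2)+\nu\,g_1\otimes g_1\in\mathcal R(U).$$

Let $\varepsilon\to0$. The first choice of $q$ shows that $p_1+p_2$ is admissible. The second, with $p_2=p_1$, shows that $(\theta\cdot\xi)p_1$ is admissible. The permitted $\theta$ span $\mathbb R^3$, so the lemma follows by induction on the degree. □

**Lemma A.3.** *The set $\mathcal R(\Omega)$ contains every bounded symmetric form of finite rank.*

*Proof.* Write the form as $\sum_j\tau_jh_j\otimes h_j$, and fix distinct points $y_j\in\Omega$. We choose inductively multipoles $g_j$ at $y_j$, arbitrarily close to $h_j$, such that

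$$g_j(Gg_i)=0,\qquad i<j.\tag{A.2}$$

For this we show that the multipoles at $y_j$ satisfying (A.2) are dense in $\mathcal H(\Omega)^*$. Suppose that they all annihilate $u\in\mathcal H(\Omega)$. By linear algebra, $u$ has the same Taylor series at $y_j$ as some combination $\sum_{i<j}c_iGg_i$. By analyticity, the two functions agree in $\Omega\setminus\{y_1,\dots,y_{j-1}\}$. By (A.1), each nonzero term $c_iGg_i$ is unbounded near $y_i$, whereas $u$ and the other terms are bounded there. Hence all terms vanish and $u=0$.

With this choice the symmetric matrix $\Gamma$ is zero. Lemmas A.1 and A.2 give $\sum\tau_jg_j\otimes g_j\in\mathcal R(\Omega)$, and $\mathcal R(\Omega)$ is closed. □

**Completion of the proof.** Consider the Hilbert–Schmidt operator

$$\mathcal J:\mathcal H\oplus\mathcal L\to\mathcal H(\Omega),\qquad \mathcal J(f,a)=(Gf+Ha)|_\Omega ,$$

where $f$ is extended by zero outside $B$.

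This operator is injective. If $Gf+Ha=0$ in $\Omega$, then by analyticity the same holds outside $\overline B$. There the $Y_{l\mu}$-component of $Ha$ is a nonzero multiple of $\langle a,Y_{l\mu}\rangle j_l(\kappa|x|)$. That of $Gf$ is a nonzero multiple of $\langle f,j_lY_{l\mu}\rangle n_l(\kappa|x|)$, where $n_l$ is the spherical Neumann function. Since $j_l$ and $n_l$ are linearly independent, $f=0$ and $a=0$.

Thus $\mathcal J^*$ has dense range. By Lemma A.3, the operators

$$\mathcal J^*\mathcal K_w\mathcal J=\begin{pmatrix}GK_wG&GK_wH\\H^*K_wG&H^*K_wH\end{pmatrix}$$

are dense among the symmetric Hilbert–Schmidt operators on $\mathcal H\oplus\mathcal L$. On real $L^2(B)$, both $GK_wG$ and $HH^*$ are symmetric with range in $\mathcal H$, so both vanish on $\mathcal H^\perp$. We can therefore choose a sequence of regular backgrounds such that

$$G_w:=G+GK_wG\to G_t,\qquad H_w:=H+GK_wH\to P,\qquad H^*K_wH\to Z .$$

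Here the spatial variables are restricted to $B$, and the convergence is in $\|\cdot\|_2$.

We have $1-G(v+w)=(1-Gw)(1-G_wv)$. The inverses $(1-G_tv)^{-1}$ are uniformly bounded on $\mathcal U$. Hence, far along the sequence, $v+w$ is regular for all $v\in\mathcal U$, and

$$H^*K_{v+w}H=H^*K_wH+H_w^*\,v(1-G_wv)^{-1}H_w\to Z+P^*T(v)P$$

in $\|\cdot\|_2$, uniformly on $\mathcal U$. Formulas (2.3) and (2.4) finish the proof. □

## Appendix B Proof of Theorem 3.1

**Threshold backgrounds.** Given a chart, $e\in\mathcal H$, $s\in\mathbb R$ and $\eta>0$, put

$$x(v)=\eta^{-1}\big(\langle T(v)e,e\rangle-s\big).$$

By Proposition 3.3, some background $w$ realizes $x(v)\chi_1\otimes\chi_1$ with accuracy $10^{-2}$. Note that $\|\mathcal C(x\chi_1\otimes\chi_1)\|_2=|x|(1+x^2)^{-1/2}$. So for $v,v'$ in the chart,

$$|x(v)|\le\tfrac12,\ \ |x(v')|\ge1\quad\Longrightarrow\quad\|F[v'+w]\|_2-\|F[v+w]\|_2>\tfrac15 .\tag{B.1}$$

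As $2\delta<1/5$, two such potentials cannot both be consistent after a measurement with $w$.

**Reduction to a chart.** Let $v\ne v'$ lie in $\mathcal V$, and take a chart containing both. By Lemma 2.1, $\langle T(v)e,e\rangle\ne\langle T(v')e,e\rangle$ for some $e$. Hence some threshold background satisfies the conclusion of (B.1). By continuity, that conclusion persists in a neighbourhood of $(v,v')$ in $\mathcal V\times\mathcal V$.

The pairs with $\|v-v'\|_{L^\infty}\ge\varepsilon_0$ form a compact set. Therefore finitely many backgrounds, say $n_0$, separate all these pairs. They do not depend on $n,r,\delta$, and we include them in the first stage. By (2.5), all consistent potentials then lie in one of the charts $\mathcal U_1,\dots,\mathcal U_I$.

We run the procedures below for these $I$ charts in parallel, starting at the first stage. A chart is dropped when it contains no consistent potential. At the end we output any consistent potential. By Lemma 2.1, it suffices to bound, in each chart, the final diameter $\Delta$ of the image under $T$ of its consistent potentials.

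**Proof of (3.1).** We use $r'=\min(r,\lfloor(n-n_0)/I\rfloor)$ stages, with one background per chart in each. For large $n$ we have $r'\ge\max(1,cr)$.

If $r'\ge2$, apply Algorithm 1 exactly $\lfloor r'/2\rfloor\ge r'/3$ times. Lemma 3.4 gives $\Delta\le2C_0\delta^{r'/30}$.

If $r'=1$, take $L=\lceil c_0^{-1}\ln(1/\delta)\rceil$. Let $w$ realize, with accuracy $\delta$, the kernel

$$X(v)=\frac{\sqrt\delta}{L^2}\sum_{i,j\le L^2}\big(\langle T(v)e_i,e_j\rangle+C_0\big)\chi_i\otimes\chi_j .$$

It is pointwise nonnegative, and $\|X(v)\|_2\le2C_0\sqrt\delta$. By (2.4), $\||F[v+w]|-X(v)\|_2\le C\delta$. Hence consistent $v,v'$ satisfy $\|X(v)-X(v')\|_2\le C\delta$. By (2.6),

$$\Delta\le CL^2\sqrt\delta+C_0\delta\le C\delta^{1/30}.$$

In both cases $\ln(2+\Delta^{-1})\ge cr\ln(1/\delta)$, which proves (3.1).

**Proof of (3.2).** Since $\ln(n/\delta)\le2\max(\ln n,\ln(1/\delta))$, it remains to obtain the error $C(r\ln n)^{-m}$. Take $L=\lceil c_0^{-1}r\ln n\rceil$. We treat all vectors $e=e_i+e_j$, $i\le j\le L^2$, in parallel.

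Suppose that $\langle T(v)e,e\rangle$ lies in a known interval of length $\ell$ for all consistent $v$ in the chart. Initially $\ell=8C_0$. Put $\eta=\ell n^{-1/4}/2$. In one stage, measure with the threshold backgrounds for all $s\in\eta\mathbb Z$ within distance $\eta$ of this interval. There are at most $5n^{1/4}$ of them.

For each $v$ that remains consistent, one of these thresholds has $|x(v)|\le1/2$. By (B.1), every other consistent $v'$ in the chart has $|x(v')|<1$ for that threshold. So the remaining values lie in an interval of length $3\eta/2\le\ell n^{-1/4}$.

After $r$ stages, polarization and (2.6) give

$$\Delta\le CL^2n^{-r/4}+C_0n^{-r}\le Cn^{-r/8}.$$

Since $r\le n^{1/10}$, the number of backgrounds used is at most

$$n_0+5IrL^4n^{1/4}\le n_0+Cn^{3/4}(\ln n)^4 .$$

This does not exceed $n$ for large $n$. Lemma 2.1 completes the proof. □

## Appendix C Proof of Theorem 3.2

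We prove the statement for data with phase. It implies the phaseless statement, since $\||b|-|F|\|_2\le\|b-F\|_2$.

We construct two potentials that differ only in a central core and are surrounded by $r$ shells. The $j$-th shell has a small random height, which detunes the backgrounds of stage $j$. An oscillating core surrounded by shells is also used in [23], for a different purpose. The use of the Borsuk–Ulam theorem follows the theory of nonlinear widths [7].

**Radial potentials.** Choose $\rho_0\in(0,1]$, not exceeding the radius of $D$, with $(E+1)\rho_0^2\le1/2$. Let $v$ be radial and supported in $|x|\le\rho_0$, with $|v|\le1$. The solutions of (1.1) in $|x|<\rho_0$ are series in the functions $z_l^v(|x|)Y_{l\mu}$. Here $z_l^v(\rho)=\rho^l\zeta(\rho)$, where

$$\zeta(\rho)=1+\int_0^\rho\frac{t\,(1-(t/\rho)^{2l+1})}{2l+1}\,(v(t)-E)\,\zeta(t)\,dt .$$

The integral operator has norm at most $1/4$ in $C[0,\rho_0]$. Therefore

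$$\tfrac23\rho^l\le z_l^v(\rho)\le\tfrac43\rho^l .\tag{C.1}$$

Note that $z_l^v(\rho)$ depends only on the values of $v$ on $[0,\rho]$.

If $w$ vanishes in $D$, we can thus write

$$\Psi_{v+w}(x,\omega)=\sum_{l,\mu}c^{v,w}_{l\mu}(\omega)\,z_l^v(|x|)\,Y_{l\mu}(x/|x|),\qquad|x|<\rho_0 .$$

For two such radial potentials, (2.2) yields

$$\|F[v+w]-F[v'+w]\|_2\le\sum_{l,\mu}|d_l(v,v')|\,\|c^{v,w}_{l\mu}\|\,\|c^{v',w}_{l\mu}\|,\tag{C.2}$$

where the norms on the right are in $L^2(\mathbb S^2)$ and

$$d_l(v,v')=\int_0^{\rho_0}(v-v')\,z_l^v\,z_l^{v'}\,\rho^2d\rho .$$

**The core.** Put

$$\varepsilon=c_1\delta n^{-m-5},\qquad L=\lceil(r+1)\ln(1/\varepsilon)\rceil,$$

where the small constant $c_1\in(0,1)$ is fixed below. Then $4^{-L}\le\varepsilon^{r+1}$ and $L\le Cr\ln(n/\delta)$.

Take $L+1$ radial functions with disjoint supports in $\rho_0/8<|x|<\rho_0/4$, obtained by translating one smooth profile scaled to width comparable with $1/L$. On their span, $\|u\|_{H^m}\le CL^m\|u\|_{L^2}$. Fix $N'\in(0,N/2]$ so small that $\|u\|_{H^m}=N'$ implies $|u|\le1$.

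On the sphere $\|u\|_{H^m}=N'$ in this span, the map $u\mapsto(d_l(-u,u))_{0\le l<L}\in\mathbb R^L$ is continuous and odd. By the Borsuk–Ulam theorem it has a zero $u$. Thus

$$d_l(-u,u)=0\quad(l<L),\qquad\|u\|_{L^2}\ge cL^{-m}.\tag{C.3}$$

**The shells.** Let $h=\rho_0/(2r)$ and $\rho_j=\rho_0-jh$ for $j=1,\dots,r$. Choose smooth radial functions $\phi_j$ with $0\le\phi_j\le1$, supported in $\rho_j<|x|<\rho_{j-1}$. We require that $\phi_j=1$ for $\rho_j+h/4\le|x|\le\rho_j+3h/4$, and that $\|\phi_j^2\|_{H^m}\le Cr^m$.

Let $s_1,\dots,s_r$ be independent, with $s_j$ uniformly distributed on $[0,\varepsilon^j]$. Define

$$v^\pm=\pm u+\sum_{i\le r}s_i\phi_i^2,\qquad v^j=u+\sum_{i\le j}s_i\phi_i^2 .$$

For small $c_1$, all these potentials lie in $\mathcal V$ and are bounded by $1$.

The core contributes $d_l(\pm u,u)$ to $d_l(v^\pm,v^j)$. This contribution is zero for $l<L$. For $l\ge L$, it is at most $C(\rho_0/4)^{2l}\le C4^{-L}\rho_j^{2l}$ in modulus, by (C.1). The rest of $v^\pm-v^j$ is supported in $|x|\le\rho_j$ and bounded by $\varepsilon^{j+1}$. Hence

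$$|d_l(v^\pm,v^j)|\le C\varepsilon^{j+1}\rho_j^{2l},\qquad l\ge0.\tag{C.4}$$

**Averaging over one shell.** Fix $w$ vanishing in $D$, and fix all $s_i$ with $i\ne j$. Let $\mathbb E_j$ denote the mean over $s_j$. For $v\in\{v^+,v^-,v^j\}$ we have

$$\Psi_{v+w}^*(\phi_j^2Y_{l\mu})=\overline{c^{v,w}_{l\mu}}\int_0^{\rho_0}\phi_j^2\,z_l^v\,\rho^2d\rho .$$

By (C.1), the integral is at least $ch(\rho_j+h/4)^l$. Also $\|\phi_jY_{l\mu}\|^2_{L^2}\le h$. Lemma 2.2, with $\phi=\phi_j$ and the test function $\phi_jY_{l\mu}$, gives

$$\mathbb E_j\|c^{v,w}_{l\mu}\|^2\le Cr\varepsilon^{-j}(\rho_j+h/4)^{-2l}.$$

Combining this with (C.2), (C.4) and the Cauchy–Schwarz inequality, we obtain

$$\mathbb E_j\|F[v^\pm+w]-F[v^j+w]\|_2\le Cr\varepsilon\sum_{l\ge0}(2l+1)\Big(1+\frac1{8r}\Big)^{-2l}\le Cr^3\varepsilon .\tag{C.5}$$

The constant does not depend on $w$.

**Choice of the data.** Fix an $(n,r)$-strategy and a dense sequence in $L^2(\mathbb S^2\times\mathbb S^2)$. When the strategy selects $w$ at stage $j$, supply the first term of the sequence whose distance from $F[v^j+w]$ is less than $\delta/2$.

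The potential $v^j$ depends only on $s_1,\dots,s_j$. By induction, the list $W_j$ of backgrounds selected at stage $j$ is a measurable function of $s_1,\dots,s_{j-1}$ taking countably many values. In particular it does not depend on $s_j$, so (C.5) applies to each of its members. Therefore, for small $c_1$,

$$\mathbb E\sum_{j=1}^r\sum_{w\in W_j}\sum_\pm\|F[v^\pm+w]-F[v^j+w]\|_2\le Cnr^4\varepsilon\le\delta/2 .$$

For some values of $s_1,\dots,s_r$, the sum itself is at most $\delta/2$. For these values, all supplied data are within $\delta$ of the exact data of both $v^+$ and $v^-$. The strategy gives the same output in the two cases. By (C.3), its error in one of them is at least

$$\tfrac12\|v^+-v^-\|_{L^2}=\|u\|_{L^2}\ge c\big(r\ln(n/\delta)\big)^{-m}.\qquad\square$$
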